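# The Ceiling of the Gaussian Information Distortion Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

The information distortion method groups neural responses into $N$ classes. For complex stimuli it estimates the information in the classes by fitting a Gaussian to the stimuli of each class. We ask how large this estimate can be when the stimulus is itself Gaussian, and which codes make it largest.

We first prove an isoperimetric inequality: in every dimension, among all classes of a given probability, the symmetric slabs are exactly those whose Gaussian fit has the largest divergence from the stimulus distribution. It follows that for every $N\ge2$ the estimate is more than $0.21$ bits below $\log_2N$, whatever the neural system. For large $N$ its supremum over all codes is $\log N-\frac12\log(\pi e/6)-\Theta(1/N)$, uniformly in the dimension. In a fixed dimension, every sequence of codes that approaches this supremum as $N\to\infty$ asymptotically reconstructs exactly one linear feature of the stimulus.

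## 1 Introduction

A description of a neural code should say which responses are synonymous and which stimulus features they stand for. The information distortion method [2] approaches both tasks by quantizing the response $Y$ to a variable $Y_N$ with $N$ values, chosen to retain as much information as possible about the stimulus $X$.

For high-dimensional stimuli $I(X;Y_N)$ cannot be estimated directly. Gedeon, Parker and Dimitrov [5], following [3], replace it by a lower bound $\tilde D_{eff}$, obtained by modeling the stimulus in each class as a Gaussian. They maximize this bound on recordings from the cricket cercal system driven by Gaussian noise, and they plot the result against the upper bound $\log_2N$ [5, Figure 5B].

That comparison raises a question. To reach $\log N$, the classes would have to be disjoint and Gaussian at once, which is impossible. So part of the observed gap belongs to the estimate and not to the neuron. How large is this part? And if the response carried the entire stimulus, what code would the method report?

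We show that the unavoidable gap exceeds $0.21$ bits for every $N\ge2$ and tends, uniformly in the dimension, to
$$\ell:=\tfrac12\log\frac{\pi e}{6}\qquad(0.2546\text{ bits}).$$
We also find the order of the next term. In a fixed dimension and for large $N$, every nearly optimal code reconstructs the output of a single linear filter. The estimate therefore has a built-in preference for one-dimensional descriptions of the stimulus, which the true mutual information does not have.

The constant $\ell$ is familiar. It is the high-resolution loss of scalar quantization found by Gish and Pierce [6], and Zamir and Feder [13] interpreted such losses as divergences from Gaussianity. Converse bounds for vector quantizers are given in [9]. These bounds are asymptotic, with the dimension and the distortion measure held fixed. In our problem each class chooses its own quadratic form, the cells need not have small diameter, and the dimension is unrestricted.

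Our main tool is an exact inequality for a single class. The quantity it bounds is the one that Pillow and Simoncelli [10] use in spike-triggered analysis. The standard entropy argument, of the kind used in [8] to prove Chang's inequality, bounds it by $\log(1/p)$ for a class of probability $p$. We find the exact maximum and all maximizers, for every $p$ and every dimension. To our knowledge this inequality is new. Bounds that treat one cell at a time are common in quantization; see [7] for a recent use with a Gaussian source and squared error.

Section 2 sets up the problem and section 3 states the results. Section 4 applies them to the values reported in [5], to clustering and to compression. The proofs are collected in section 5.

## 2 The Gaussian model

### 2.1 Codes and the cost function

Logarithms are natural unless a value is given in bits. The standard normal density is $\phi$, and $\|\cdot\|$ is the Hilbert–Schmidt norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

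Throughout, $X$ is a nondegenerate Gaussian vector in $\mathbf R^d$ with covariance $\Sigma_X$. A neural system and a quantizer together determine the functions
$$q_\nu(x):=\Pr(Y_N=\nu\mid X=x),\qquad \nu=1,\dots,N.$$
We call any $N$ nonnegative measurable functions with sum $1$ an *$N$-class code*. Every code arises in this way, for example with $Y=X$.

Let $p_\nu$ be the probability of class $\nu$ and let $\Sigma_\nu$ be the covariance of $X$ in that class. Classes of probability zero are omitted from weighted sums. The cost function of [5, (10)–(11)] is
$$\tilde D_{eff}=\tfrac12\log\det\Sigma_X-\tfrac12\sum_\nu p_\nu\log\det\Sigma_\nu. \tag{1}$$
It is invariant under invertible affine maps of $X$. Unless stated otherwise, we therefore take $X$ to have the standard Gaussian law $\gamma$. The *ceiling* is
$$D^*(N,d):=\sup\{\tilde D_{eff}: N\text{-class codes on }\mathbf R^d\}.$$

### 2.2 The contribution of one class

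A *class* is a measurable function $q:\mathbf R^d\to[0,1]$ with $p:=\int q\,d\gamma>0$. Let $m$ and $\Sigma$ be the mean and covariance of $q\,d\gamma/p$, and let $G_q$ be the Gaussian with these moments. Put
$$J(q):=KL(G_q\|\gamma)=\tfrac12\big(|m|^2+\operatorname{tr}\Sigma-d-\log\det\Sigma\big),\qquad L(q):=\log\frac1p-J(q).$$
We call $L(q)$ the *loss* of the class. Since $E|X|^2=d$, every code satisfies
$$\tilde D_{eff}=\sum_\nu p_\nu J(q_\nu)=H(Y_N)-\sum_\nu p_\nu L(q_\nu). \tag{2}$$

For any nondegenerate Gaussian $G$, the function $\log(dG/d\gamma)$ is quadratic, so it has the same mean under $q\,d\gamma/p$ and under $G_q$. Hence
$$\int q\log\frac{dG}{d\gamma}\,d\gamma=p\big(J(q)-KL(G_q\|G)\big)\le pJ(q), \tag{3}$$
with equality for $G=G_q$. In particular, if $q=1_A$ then $L(q)=KL(\gamma(\cdot\mid A)\,\|\,G_q)$.

## 3 The ceiling and the codes that reach it

### 3.1 One class

For $0<p<1$ let $S_p=\{|x_1|\le w\}$ be the symmetric slab of measure $p$. The variance of $x_1$ on $S_p$ is $v=1-2w\phi(w)/p$. The values of $J$ and $L$ for this slab are
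$$J_*(p)=\tfrac12(v-1-\log v),\qquad L_*(p)=\log\frac1p-J_*(p).$$
We set $J_*(1)=L_*(1)=0$.

**Theorem 1** *Let $d\ge1$ and let $q$ be a class of probability $p\in(0,1)$. Then*
$$J(q)\le J_*(p).$$
*Equality holds if and only if $q$ is almost everywhere the indicator of a rotation of $S_p$.*

*Proof.* Section 5.1.

Thus, among all events of a given probability, conditioning on a symmetric slab leaves $\gamma$ closest to a Gaussian. We will need the following properties of the extremal values.

**Lemma 2** *The function $L_*$ is strictly decreasing, and $\ell-Cp^2\le L_*(p)\le\ell$. The tangent to $pJ_*(p)$ at any $p_0\in(0,1/2]$ lies above this function on $(0,1]$.*

*Proof.* Section 5.2.

### 3.2 Codes

**Theorem 3**

1. *For all $N\ge2$ and $d\ge1$,*
$$D^*(N,d)\le J_*(1/N)=\log N-L_*(1/N).$$
*The gap $L_*(1/N)$ increases from $0.2137\ldots$ bits at $N=2$ to the limit $\ell$.*

2. *There are absolute constants $c,C,N_0>0$ such that for all $N\ge N_0$ and $d\ge1$,*
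$$\log N-\ell-\frac CN\le D^*(N,1)\le D^*(N,d)\le\log N-\ell-\frac cN.$$
*The lower bound holds for $N$ equiprobable parallel slabs.*

*Proof.* Sections 5.2 and 5.4.

So additional stimulus dimensions, however many, raise the ceiling by at most $O(1/N)$. The next theorem describes the codes that come close to it.

**Theorem 4**

1. *For all $N\ge N_0$, all $d$ and every $N$-class code, there are unit vectors $u_\nu$ such that*
$$\sum_\nu p_\nu\min\big\{1,\|\Sigma_\nu-(I-u_\nu u_\nu^T)\|^2\big\}\le C\,(\log N-\ell-\tilde D_{eff}).$$

2. *Fix $d$, and consider a sequence of $N$-class codes with $N\to\infty$ and $D^*(N,d)-\tilde D_{eff}\to0$. Then there are unit vectors $e_N$ such that*
$$\sum_\nu p_\nu\|\Sigma_\nu-(I-e_Ne_N^T)\|\to0\qquad\text{and}\qquad E\,\big|E[X\mid Y_N]-(e_N\cdot X)\,e_N\big|^2\to0.$$

*Proof.* Section 5.5.

Part 1 says that near the ceiling a typical class resolves one direction. Part 2 says that nearly all classes resolve the same direction.

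## 4 Applications

### 4.1 Small reproductions

Table 1 brackets the ceiling for the reproduction sizes used in [5]. The entries are rounded values of closed formulas for truncated normal variances.

| $N$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Equiprobable parallel slabs | 0.730 | 1.287 | 1.699 | 2.023 |
| Upper bound $J_*(1/N)$ | 0.786 | 1.348 | 1.755 | 2.073 |
| $\log_2N$ | 1.000 | 1.585 | 2.000 | 2.322 |

Table 1: In every dimension, $D^*(N,d)$ lies between the first two rows (in bits).

The best value reported for the cricket data at $N=5$ is $1.81$ bits [5, Table 2], which is $0.51$ bits below $\log_25$. Leaving sampling error aside, at least $0.24$ bits of this gap would be present for any neural system.

### 4.2 Codes with several features

Fix $k\le d$, and cut each of $k$ coordinates into $N^{1/k}$ equiprobable intervals, where $N$ is a $k$-th power. This code has $I(X;Y_N)=\log N$ for every $k$. Its class covariances are diagonal, so (1) is additive over the coordinates, and Theorem 3 gives
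$$\tilde D_{eff}=\log N-k\ell+o(1).$$
The estimate charges about a quarter of a bit for each feature. Since $e^{-\ell}<0.84$, for large $N$ it ranks a one-feature code with $0.85N$ classes above a two-feature code with $N$ classes, although the latter carries more information.

### 4.3 Clustering and compression

Up to an additive constant, $H(Y_N)-\tilde D_{eff}$ is the Gaussian cross-entropy clustering criterion of Tabor and Spurek [11]. The first inequality below bounds the cost, in that criterion, of splitting a Gaussian population.

**Corollary 5** *Let $X$ be a nondegenerate Gaussian vector with squared-error rate distortion function $R$. Let $Y_N$ take finitely many values, with largest probability $p_{\max}$. Then*
$$H(Y_N)-\tilde D_{eff}\ge L_*(p_{\max}).$$
*If $X$ can be reconstructed from $Y_N$ with mean squared error at most $D$, then*
$$H(Y_N)\ge R(D)+L_*(p_{\max}).$$

*Proof.* The first inequality follows from (2), Theorem 1 and Lemma 2. The matrix $\bar\Sigma=\sum p_\nu\Sigma_\nu$ satisfies $\bar\Sigma\preceq\Sigma_X$ and $\operatorname{tr}\bar\Sigma\le D$. The Gaussian test channel with error covariance $\bar\Sigma$ shows that $R(D)\le\frac12\log(\det\Sigma_X/\det\bar\Sigma)$. By concavity of $\log\det$ this is at most $\tilde D_{eff}$. □

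This is a form of the Gish–Pierce converse that holds at every rate and for every Gaussian covariance. By [6], its limiting constant $\ell$ is attained in dimension one.

## 5 Analytical results

Given a class $q$, rotate the coordinates so that $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. Write $G=G_q$ and $J=J(q)$, and set
$$W_i=\frac{x_i-m_i}{\sigma_i},\qquad a_i=1-\sigma_i^2,\qquad b_i=\sigma_im_i.$$
Under $G$ the $W_i$ are independent standard normal variables. Direct computation gives
$$Z:=\log\frac{dG}{d\gamma}=J+\sum_i\Big(\frac{a_i}2(1-W_i^2)+b_iW_i\Big),\qquad J=\frac12\sum_i\big(m_i^2-a_i-\log(1-a_i)\big). \tag{4}$$
The symbol $\Gamma_s$ denotes a gamma variable of shape $s$ and scale $1$, independent of all other variables, with $\Gamma_0=0$.

### 5.1 The slab inequality

Fix $d$ and $p\in(0,1)$. A *maximizer* is a class that maximizes $J$ among classes of probability $p$. We restrict its form in three steps.

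**Lemma 6** *A maximizer exists. Every maximizer is almost everywhere the indicator of a set $A=\{Z>t\}$, where $Z$ is its own function (4).*

*Proof.* The classes of probability $p$ form a weakly compact subset of $L^2(\gamma)$. On this set $m$ and $\Sigma$ are weakly continuous and $\Sigma$ is positive definite. So $J$ attains a maximum, which is at least $J_*(p)>0$.

For a maximizer $q$ the polynomial $Z$ is therefore not constant, and there is a $t$ such that $A=\{Z>t\}$ has measure $p$. By (3),
$$pJ(1_A)-pJ(q)\ge\int(1_A-q)(Z-t)\,d\gamma.$$
The integrand is nonnegative, and $Z\ne t$ almost everywhere. Hence $q=1_A$ almost everywhere. □

The next lemma is the main step. We read the moment equations of $A$ as the vanishing of derivatives of a single log-concave density.

**Lemma 7** *A maximizer has $m=0$, and all its $\sigma_i$ different from $1$ are equal.*

*Proof.* Put $U=\sum_i(\frac{a_i}2W_i^2-b_iW_i)$, so that $Z-t=s_0-U$ for a constant $s_0$. Let $\chi(s)=e^{-s}1_{s>0}$. Since $d\gamma=e^{-Z}dG$, every polynomial $h$ satisfies
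$$\int_Ah\,d\gamma=e^{-t}f_h(s_0),\qquad f_h(s):=E_G[h\,\chi(s-U)].$$
The function $f_h$ is integrable, and it is continuous because $U$ has no atoms. By the definition of $G$, we have $f_h(s_0)=0$ for $h=W_i$ and for $h=W_i^2-1$.

For purely imaginary $z$ we have $\int e^{zs}f_h(s)\,ds=E_G[he^{zU}]/(1-z)$. Write $y_a=z/(1-az)$. Gaussian integration gives
$$M(z):=E_Ge^{zU}=\prod_i(1-a_iz)^{-1/2}\exp\frac{b_i^2z^2}{2(1-a_iz)},$$
$$E_G[W_ie^{zU}]=-b_iy_{a_i}M,\qquad E_G[(W_i^2-1)e^{zU}]=(a_iy_{a_i}+b_i^2y_{a_i}^2)M.$$

Call $i$ *active* if $(a_i,b_i)\ne(0,0)$. Let $\mathcal A$ be the set of values $a_i$ at active indices; it is not empty. For $a\in\mathcal A$ put $n_a=2$ if $b_i\neq0$ for some $i$ with $a_i=a$, and $n_a=1$ otherwise. The lemma asserts that $n:=\sum_{a\in\mathcal A}n_a$ equals $1$.

For a rational function $\varrho$ define
$$\Lambda(\varrho)=\frac1{2\pi \mathrm i}\int_{\mathrm i\mathbf R}e^{-zs_0}\frac{M(z)}{1-z}\,\varrho(z)\,dz.$$
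All such integrals below converge absolutely. Indeed, if $0\notin\mathcal A$, the functions $\varrho$ we use are bounded on the imaginary axis and $M=O(|z|^{-1/2})$. If $0\in\mathcal A$, then $M$ has Gaussian decay. By Fourier inversion, the moment equations give
$$\Lambda(y_a^j)=0\qquad(a\in\mathcal A,\ 1\le j\le n_a).$$

Let $\Pi(z)=\prod_{a\in\mathcal A}(1-az)^{n_a}$. In the variable $\zeta=1/z$ we have $y_a=1/(\zeta-a)$ and $z^j/\Pi=\zeta^{n-j}/\prod_a(\zeta-a)^{n_a}$. Partial fractions therefore yield
$$\Lambda(z^j/\Pi)=0\qquad(1\le j\le n). \tag{5}$$

Now $M/\Pi$ is the transform of the density $F_0$ of $U+\sum_aa\Gamma_{n_a}$, where $U$ has its law under $G$. Group the terms of this sum by the value of $a$. The group of a value $a\ne0$ is an affine image of a possibly noncentral $\chi^2$ variable with at least three degrees of freedom. Such a variable has a log-concave density, by a result of Karlin (see [12, Theorem 1]). The group of $a=0$, if present, is Gaussian. Convolution preserves log-concavity, so $F_0$ is log-concave.

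Let $F=F_0*\chi$. We have $F(s_0)>0$, because $G(U<s_0)>0$ and the gamma variables can be arbitrarily small. Suppose that $n\ge2$. Then $F$ is twice continuously differentiable, and (5) says that $F'(s_0)=F''(s_0)=0$. Since $F_0=F+F'$, we get
$$F_0(s_0)=F(s_0)>0,\qquad F_0'(s_0)=0.$$
By log-concavity, $s_0$ is a global maximum of $F_0$. As $F_0$ is integrable, it is not constant on $(-\infty,s_0]$. Hence
$$F(s_0)=\int_0^\infty F_0(s_0-s)e^{-s}\,ds<F_0(s_0),$$
which is a contradiction. □

**Lemma 8** *A maximizer is either a symmetric slab or the exterior of a centered ball of $\mathbf R^d$.*

*Proof.* By Lemma 7 we may assume that $\sigma_1=\dots=\sigma_r=\sigma\ne1$ for some $r\ge1$, and $\sigma_i=1$ for $i>r$. Put $\rho^2=W_1^2+\dots+W_r^2$. Then $A=\{\rho<\rho_0\}$ if $\sigma<1$, and $A=\{\rho>\rho_0\}$ if $\sigma>1$.

The mean of $\rho^2$ on $A$ is $r$. For the uniform measure on the $r$-dimensional ball $\{\rho<\rho_0\}$ the mean is $r\rho_0^2/(r+2)$, and the decreasing Gaussian weight lowers it strictly. Hence
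$$\rho_0^2>r+2\quad\text{if }\sigma<1,\qquad\qquad \rho_0^2<r\quad\text{if }\sigma>1. \tag{6}$$

Let $f$ be the density of $Z$ under $\gamma$. Under $\gamma$, the variable $\Theta=\sigma^2\rho^2/2$ has the gamma density $g$ of shape $r/2$, which satisfies $(\theta g)'=(r/2-\theta)g$. With $\theta_0=\sigma^2\rho_0^2/2$, integration over $A$ gives $\theta_0g(\theta_0)=pr|1-\sigma^2|/2$. Since $Z$ is a constant minus $(\sigma^{-2}-1)\Theta$, we obtain
$$f(t)=pr/\rho_0^2.$$

We now compute a second variation. Let $h=k(Z)\eta$ be a polynomial of degree at most two with $E_Gh=0$ and $E_Gh^2=1$. Assume that $k$ is affine and that, under $\gamma$, the variable $\eta$ is symmetric and independent of $Z$. For small $\epsilon$, the probability measure proportional to $e^{\epsilon h}G$ is Gaussian. Its log-density with respect to $\gamma$ is
$$Z_\epsilon=Z+\epsilon h-\epsilon^2/2+O(\epsilon^3),$$
where the error term does not depend on $x$.

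Fix $K$, and put $\eta_K=\eta1_{|\eta|\le K}$ and $\tau=\epsilon f(t)k(t)\eta_K$. Define a set $A_\epsilon$ by taking, for each value of $\eta$, the superlevel set of $Z$ of conditional probability $p+\tau$. Then $\gamma(A_\epsilon)=p$. Changing the probability from $p$ to $p+\tau$ changes the integral of $Z$ by $t\tau-\tau^2/(2f(t))+o(\tau^2)$, and that of $k(Z)$ by $k(t)\tau+o(\tau)$. Averaging over $\eta$,
$$\int_{A_\epsilon}Z_\epsilon\,d\gamma=pJ+\frac{\epsilon^2}2\big(f(t)k(t)^2E\eta_K^2-p\big)+o(\epsilon^2).$$
By (3) and maximality, the left side is at most $pJ$. Letting $\epsilon\to0$ and then $K\to\infty$, we conclude that
$$r\,k(t)^2E\eta^2\le\rho_0^2. \tag{7}$$

If $\sigma<1$ and $r\ge2$, take $h=W_1W_2$, $k(Z)=\rho^2$ and $\eta=W_1W_2/\rho^2$. Then $E\eta^2=1/(r(r+2))$, and (7) gives $\rho_0^2\le r+2$. If $\sigma>1$ and $r<d$, take $h=\eta=W_d$ and $k=1$. Then (7) gives $r\le\rho_0^2$. Both conclusions contradict (6). So either $\sigma<1$ and $r=1$, or $\sigma>1$ and $r=d$. □

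**Proof of Theorem 1.** Let $A$ be the exterior of a centered ball in $\mathbf R^d$ with $\gamma(A)=p$, and put $\xi=(|x|^2-d)/\sqrt{2d}$. The covariance on $A$ is $\sigma^2I$, where $\sigma^2-1=\sqrt{2/d}\,E[\xi\mid A]>0$. Therefore
$$J(1_A)=\frac d2(\sigma^2-1-\log\sigma^2)\le\frac d4(\sigma^2-1)^2=\frac12E[\xi\mid A]^2.$$
Since $E\xi^2=1$, the central limit theorem shows that the right side tends to $\mu^2/2$ as $d\to\infty$, where $\mu$ is the mean of the upper $p$-tail of a standard normal variable.

A half-space of measure $p$ has $|m|=\mu$ and $\Sigma\ne I$. Its value of $J$ is thus strictly larger than $\mu^2/2$, and does not depend on $d$. So for large $d$ the set $A$ is not a maximizer, and by Lemma 8 the maximizers are exactly the symmetric slabs.

Adding unused coordinates to a class changes neither $p$ nor $J$. The inequality and its equality cases therefore hold for every $d$. □

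### 5.2 The bound for all reproduction sizes

**Proof of Lemma 2.** Primes denote derivatives in $p$. From $dp=2\phi(w)\,dw$ we get
$$v'=\frac{w^2-v}p,\qquad (w^2)'=\frac{2w^2}{p(1-v)}.$$
Integration by parts gives $E[x_1^4\mid S_p]=3v-w^2(1-v)$. Hence
$$L_*'=-\frac{2v-(1-v)(w^2-v)}{2pv}=-\frac{\operatorname{Var}(x_1^2\mid S_p)}{2pv}<0.$$
As $w\to0$ we have $p=\sqrt{2/\pi}\,w(1+O(w^2))$ and $v=\frac{w^2}3(1+O(w^2))$. So $L_*(p)=\ell+O(p^2)$, and the first assertion follows.

Put $h(p)=pJ_*(p)$ and $k=w^2/v$. Differentiation gives
$$2h'=w^2-k-\log v,\qquad 2ph''=k^2-4k+1.$$
The number $1/k$ is the second moment of the density proportional to $e^{-w^2y^2/2}$ on $[-1,1]$. So $k$ increases from $3$ to $\infty$. Thus $h$ is concave until $k=2+\sqrt3$, and convex afterwards.

At $p=1/2$ we have $w\approx0.6745$ and $v\approx0.1427$, so $k\approx3.19$, $h\approx0.2725$ and $h'\approx-0.393$. This point lies in the concave part, and its tangent takes a value above $0.07$ at $p=1$. By concavity the same is true of the tangent at any $p_0\le1/2$. Such a tangent lies above $h$ on the concave part. Since $h(1)=0$, it lies above $h$ at both ends of the convex part, and hence everywhere. □

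**Proof of Theorem 3, part 1.** By (2) and Theorem 1, $\tilde D_{eff}\le\sum_{\nu=1}^Nh(p_\nu)$, where $h(0)=0$ by continuity. Bounding $h$ by its tangent at $1/N$ gives $\tilde D_{eff}\le Nh(1/N)=J_*(1/N)$. The statement about the gap follows from Lemma 2. □

### 5.3 Nearly extremal classes

For a class $q$ define
$$\kappa=\kappa(q):=J_*(p)-J(q)+p^2.$$
Theorem 1 gives $\kappa\ge p^2$. By Lemma 2, the loss $L=L(q)$ satisfies
$$\kappa-Cp^2\le L-\ell\le\kappa. \tag{8}$$
In this subsection all limits are taken as $\kappa\to0$, uniformly over classes and dimensions. In particular $p\to0$ and $L\to\ell$.

Choose the coordinates so that $\sigma_1$ is the smallest $\sigma_i$ and $m_1\ge0$. By (4),
$$V:=Z-J+1=\frac{3-W_1^2}2+\frac{\sigma_1^2}2(W_1^2-1)+b_1W_1+Q, \tag{9}$$
where $Q=\sum_{i\ge2}\big(\frac{a_i}2(1-W_i^2)+b_iW_i\big)$. Put
$$\varepsilon^2:=b_1^2+\operatorname{Var}_GQ=b_1^2+\sum_{i\ge2}\Big(\frac{a_i^2}2+b_i^2\Big),\qquad \delta:=\frac1p\int\big((1-q)V_++qV_-\big)\,d\gamma.$$

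We will use the Carbery–Wright inequality [1]: a nonzero polynomial $P$ of degree at most two in independent standard normal variables satisfies $\Pr\big(|P|\le\theta\sqrt{EP^2}\big)\le C\sqrt\theta$ for all $\theta>0$.

**Lemma 9** *If $\kappa$ is below a suitable absolute constant, then $\sigma_1^2+\varepsilon^2+\delta\le C\kappa$. Moreover, $\sigma_1\phi(m_1)/p\to1/\sqrt{12}$ as $\kappa\to0$.*

*Proof.* Let $\psi(s)=s_+e^{-s}$, which is the density of $\Gamma_2$. We have $\int qV\,d\gamma=p$, so $\int V_+\,d\gamma=p(1+\delta)$. Also $d\gamma/dG=pe^{1+L-V}$. Hence
$$E_G\psi(V)=(1+\delta)e^{-1-L}. \tag{10}$$

The right side of (10) is bounded below, and $\psi$ vanishes at infinity. By the Carbery–Wright inequality, $\operatorname{Var}_GV=a_1^2/2+\varepsilon^2$ is therefore at most an absolute constant. The inequality $-a-\log(1-a)\le a^2/(1-a)$, valid for $a<1$, and (4) give $J\le\operatorname{Var}_G(V)/\sigma_1^2$. Since $J=\log(1/p)-L\to\infty$, it follows that $\sigma_1\to0$. We may assume that $a_1\ge1/2$.

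The Poisson representation of a noncentral $\chi^2$ variable says that, under $G$, the variable $\frac12(W_1-b_1/a_1)^2$ has the law of $\Gamma_{1/2}+\Gamma_K$, where $K$ is Poisson with mean $b_1^2/(2a_1^2)$. So $V$ has the law of $\xi-a_1\Gamma_{1/2}$, where $\xi$ is a constant plus $Q-a_1\Gamma_K$.

The density of $a_1\Gamma_{1/2}$ is at most $a_1^{-1/2}$ times that of $\Gamma_{1/2}$. Hence
$$E_G\psi(V)\le a_1^{-1/2}Eg(\xi),$$
where $g$ is now the density of $\Gamma_{5/2}$. This density has a unique, nondegenerate maximum $g(3/2)=e^{-1-\ell}$, so
$$g(s)\le e^{-1-\ell}\big(1-c\min\{1,(s-\tfrac32)^2\}\big).$$

Write $\omega(\xi)=\inf_sE\min\{1,(\xi-s)^2\}$. Adding an independent variable cannot decrease $\omega$. Since $\varepsilon$ is bounded, the Carbery–Wright inequality gives $\omega(Q)\ge c\operatorname{Var}_GQ$. Also
$$\omega(a_1\Gamma_K)\ge\Pr(K=1)\,\omega(a_1\Gamma_1)\ge cb_1^2.$$
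Thus $\omega(\xi)\ge c\varepsilon^2$. We insert these bounds in (10) and take logarithms. Using (8) and $-\frac12\log a_1\le\sigma_1^2$, we get, for an absolute $c_1>0$,
$$\log(1+\delta)+c_1\varepsilon^2\le\kappa+\sigma_1^2. \tag{11}$$

In particular $\delta\to0$ and $\varepsilon\to0$. The indices $i\ge2$ contribute $O(\varepsilon^2)$ to $J$, so
$$\log\frac1p-\ell=\frac{m_1^2}2-\frac12-\log\sigma_1+o(1).$$
This is the asserted limit.

Finally, if $m_1^2\ge2/c_1$, then $\sigma_1^2=b_1^2/m_1^2\le c_1\varepsilon^2/2$. Otherwise the limit gives $\sigma_1^2\le Cp^2\le C\kappa$. In either case (11) yields the first assertion. □

We have $\phi(m_1+\sigma_1s)/\phi(m_1)=\exp(-b_1s-\sigma_1^2s^2/2)$, which tends to $1$ uniformly for bounded $s$. Hence, for fixed $s<s'$,
$$\gamma(s\le W_1\le s')=(1+o(1))\,\frac{p\,(s'-s)}{\sqrt{12}}. \tag{12}$$
Let $T(s)$ denote the slab $\{|W_1|\le s\}$.

**Lemma 10** *For each $\theta\in(0,1/2]$ there are $\kappa_\theta,C_\theta>0$, depending only on $\theta$, such that $\kappa\le\kappa_\theta$ implies*
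$$\int_{T(\sqrt3-\theta)}(1-q)\,d\gamma+\int_{T(\sqrt3+\theta)^c}q\,d\gamma\le C_\theta\,p\,\kappa.$$
*Consequently $\int|q-1_{T(\sqrt3)}|\,d\gamma=o(p)$ as $\kappa\to0$.*

*Proof.* By (9) and Lemma 9, for small $\kappa$ we have $V-Q\ge\theta$ on $T(\sqrt3-\theta)$, and $V-Q\le-\theta$ outside $T(\sqrt3+\theta)$.

The part of the first integral where $V\ge\theta/2$, and the part of the second where $V\le-\theta/2$, together contribute at most $2p\delta/\theta$.

On the rest of the first domain, $Q<-\theta/2$. Under $\gamma$, the variable $Q$ is independent of $W_1$. It is a sum of independent terms whose means and variances are $O(a_i^2+b_i^2)$, so $\int Q^2d\gamma\le C\varepsilon^2$. By (12) and Chebyshev's inequality, this set has measure at most $Cp\varepsilon^2/\theta^2$.

On the rest of the second domain, $Q>\theta/2$ and $d\gamma/dG=pe^{1+L-V}\le Cp$. Its measure is at most $Cp\,G(Q>\theta/2)\le Cp\varepsilon^2/\theta^2$.

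Lemma 9 now gives the inequality. The last assertion follows from it and (12), since $\theta$ is arbitrary. □

### 5.4 The second-order term

Given a code, put $\lambda_\nu=Np_\nu$, $\kappa_\nu=\kappa(q_\nu)$ and $\Psi(\lambda)=\lambda\log\lambda-\lambda+1\ge0$. For an empty class we take $\Psi(0)=1$ and $\lambda_\nu\kappa_\nu=0$.

**Lemma 11** *For $N$ larger than an absolute constant, every $N$-class code satisfies*
$$\sum_{\nu=1}^N\Big(\tfrac12\Psi(\lambda_\nu)+\lambda_\nu\kappa_\nu\Big)\le N(\log N-\ell-\tilde D_{eff})+\frac CN.$$

*Proof.* By (2) and (8),
$$N(\log N-\ell-\tilde D_{eff})=\sum_\nu\big(\Psi(\lambda_\nu)+\lambda_\nu(L(q_\nu)-\ell)\big)\ge\sum_\nu\big(\Psi(\lambda_\nu)+\lambda_\nu\kappa_\nu-C\lambda_\nu p_\nu^2\big).$$
The terms $\lambda_\nu p_\nu^2$ with $\lambda_\nu\le2$ sum to at most $8/N$. If $\lambda_\nu>2$, then $\Psi(\lambda_\nu)\ge c\lambda_\nu\log\lambda_\nu$. Considering $\lambda_\nu\le\sqrt N$ and $\lambda_\nu>\sqrt N$ separately, we get $\lambda_\nu p_\nu^2\le C\Psi(\lambda_\nu)/\log N$. For large $N$ these terms are absorbed by $\frac12\Psi(\lambda_\nu)$. □

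For class $\nu$, let $u_\nu$ be the unit vector of the first coordinate chosen in section 5.3. Write $t_\nu\ge0$ for its $m_1$ and $s_\nu$ for its $\sigma_1$. Its slabs are then
$$T_\nu(s)=\{x:|u_\nu\cdot x-t_\nu|\le s\,s_\nu\}.$$

**Proof of Theorem 3, part 2.** The middle inequality follows by adding unused coordinates.

*Upper bound.* If it fails for every choice of $c$ and $N_0$, there is a sequence of codes, in arbitrary dimensions, with $N\to\infty$ and $N(\log N-\ell-\tilde D_{eff})\le o(1)$. We will show that such codes cannot cover the region just beyond their outermost slab.

By Lemma 11, $\max_\nu|\lambda_\nu-1|\to0$ and $\sum_\nu\kappa_\nu\to0$. Lemma 10 with $\theta=1/2$ gives
$$\sum_\nu\int_{T_\nu(1)}(1-q_\nu)\,d\gamma+\sum_\nu\int_{T_\nu(3)^c}q_\nu\,d\gamma=o(1/N). \tag{13}$$
Number the classes so that $t_1$ is the largest $t_\nu$. The limit in Lemma 9 shows that eventually $s_\nu\le2s_1$ for all $\nu$. Define
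$$B=\{x:\ t_1+9s_1\le u_1\cdot x\le t_1+11s_1\}.$$
By (12), $N\gamma(B)\to1/\sqrt3$. We claim that eventually
$$\gamma(B\cap T_\nu(3))\le6\,\gamma(T_1(1)\cap T_\nu(1))\qquad\text{for all }\nu. \tag{14}$$

To prove this, put $y=u_1\cdot x$, $z=u_\nu\cdot x$, $\rho=u_1\cdot u_\nu$ and $\Delta=t_1-\rho t_\nu\ge0$. On $B\cap T_\nu(3)$ we have
$$y-\rho z\ge\Delta+9s_1-3s_\nu\ge\Delta+3s_1.$$
If $|\rho|=1$, then $y=\rho z$ and this set is empty. Otherwise $(y,z)$ has density
$$\frac{\phi(z)}{\sqrt{1-\rho^2}}\ \phi\Big(\frac{y-\rho z}{\sqrt{1-\rho^2}}\Big).$$
The map $y'=y-10s_1$, $z'=t_\nu+(z-t_\nu)/3$ has Jacobian $1/3$. It takes the rectangle describing $B\cap T_\nu(3)$ onto the one describing $T_1(1)\cap T_\nu(1)$. On the latter,
$$|y'-\rho z'|\le\Delta+s_1+s_\nu\le\Delta+3s_1,$$
so the map does not decrease the last factor of the density. Eventually $\phi(z)\le2\phi(z')$ as well, by the estimate preceding (12). This proves (14).

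Since $\sum q_\nu=1$, we have the pointwise inequality
$$1_{T_1(1)}\sum_{\nu\ne1}1_{T_\nu(1)}\le\sum_\nu1_{T_\nu(1)}(1-q_\nu).$$
Also $B\cap T_1(3)$ is empty. Hence (13) and (14) give
$$\gamma(B)=\sum_\nu\int_Bq_\nu\,d\gamma\le6\sum_{\nu\ne1}\gamma(T_1(1)\cap T_\nu(1))+o(1/N)=o(1/N).$$
This contradicts $N\gamma(B)\to1/\sqrt3$.

*Lower bound.* Cut $\mathbf R$ into $N$ equiprobable intervals. By (2) it suffices to show that their losses sum to at most $N\ell+C$. The loss of an interval is $\frac12\log(2\pi e\operatorname{Var})$ minus the differential entropy of its conditional law, and it is invariant under affine maps of that law. We use the standard fact that $\gamma([b,\infty))$ is comparable to $\phi(b)/(1+b)$ for $b\ge0$.

On an end interval $[b,\infty)$, the conditional density is at most $C(1+b)$ and the variance is at most $C/(1+b)^2$. Its loss is therefore bounded, and the same holds at the other end.

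Consider a bounded interval $[t-w,t+w]$ and put $b=|t|+w$. Then $\gamma([b,\infty))=j/N$ for an integer $j\ge1$, and each $j$ occurs at most twice. From
$$\frac1N\ge2w\phi(b)\ge c\,w(1+b)\frac jN$$
we get $w(1+b)\le C/j$.

Rescaled to $[-1,1]$, the conditional density is proportional to $e^{-\alpha y-\beta y^2}$, with $\alpha=tw$ and $\beta=w^2/2$. Its loss is a smooth function of $(\alpha,\beta)$, is even in $\alpha$, and equals $\ell$ at the origin. As $(\alpha,\beta)$ stays bounded, the loss is at most $\ell+C(\alpha^2+\beta)\le\ell+C/j^2$. Summing over $j$ completes the proof. □

### 5.5 A single feature

We use two results from Friesecke, James and Müller [4, Proposition A.1 and Theorem 3.1]. Let $\Omega\subset\mathbf R^d$ be a ball, with $d\ge2$, and let $y:\Omega\to\mathbf R^d$ be Lipschitz.

- *Truncation.* For every $\lambda>0$ there is a map $\tilde y$ with Lipschitz constant at most $C_\Omega\lambda$ such that $\{y\ne\tilde y\}$ has Lebesgue measure at most $C_\Omega\lambda^{-1}\int_{\{\|\nabla y\|>\lambda\}}\|\nabla y\|\,dx$.
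- *Rigidity.* There is a constant matrix $O\in SO(d)$ with $\int_\Omega\|\nabla y-O\|^2dx\le C_\Omega\int_\Omega\operatorname{dist}(\nabla y,SO(d))^2dx$.

By composing with a fixed reflection, we may replace $SO(d)$ by the orthogonal matrices of determinant $-1$.

**Proof of Theorem 4.** By Lemma 11 and the upper bound in part 2 of Theorem 3, for $N\ge N_0$ (enlarged if necessary),
$$\bar\kappa:=\sum_\nu p_\nu\kappa_\nu\le C(\log N-\ell-\tilde D_{eff}).$$
In the coordinates of class $\nu$,
$$\|\Sigma_\nu-(I-u_\nu u_\nu^T)\|^2=\sigma_1^4+\sum_{i\ge2}a_i^2.$$
When Lemma 9 applies, this is at most $C\kappa_\nu$. When it does not, $1\le C\kappa_\nu$. This proves part 1.

In part 2, Theorem 3 gives $\bar\kappa\to0$. Call a class *good* if $\kappa_\nu\le\sqrt{\bar\kappa}$. The other classes have total probability at most $\sqrt{\bar\kappa}$. For a good class write $T_\nu=T_\nu(\sqrt3)=\{x:u_\nu\cdot x\in I_\nu\}$, where $I_\nu$ is an interval. With sums over good classes, define
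$$n(x)=\sum1_{T_\nu}(x),\qquad P(x)=\sum1_{T_\nu}(x)\,u_\nu u_\nu^T,\qquad y(x)=x-2\sum u_\nu\int_0^{u_\nu\cdot x}1_{I_\nu}(s)\,ds.$$
Lemma 10 gives $n\to1$ in $L^1(\gamma)$. The gradient $\nabla y=I-2P$ is a reflection almost everywhere on $\{n=1\}$.

Suppose that $d\ge2$, and fix a ball $\Omega$. We have $\|\nabla y\|\le\sqrt d+2n$. This exceeds $\lambda:=\sqrt d+2$ only where $n\ge2$, and there it is at most $(\sqrt d+4)(n-1)$. Truncation therefore gives uniformly Lipschitz maps $\tilde y$ that differ from $y$ on sets of measure tending to zero.

The gradients of $y$ and $\tilde y$ agree almost everywhere on $\{y=\tilde y\}$. So $\nabla\tilde y$ is uniformly bounded, and it is a reflection outside a set of measure tending to zero. By rigidity there are constant matrices $P_N$ such that $P-P_N\to0$ in measure on $\Omega$.

Since $P$ is a rank-one orthogonal projection where $n=1$, we may take $P_N=e_Ne_N^T$ with $|e_N|=1$. The matrices obtained for the unit ball and for any larger ball differ by $o(1)$. Hence $P-e_Ne_N^T\to0$ in $\gamma$-probability on $\mathbf R^d$. For $d=1$ this is immediate from $n\to1$.

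As $\|P\|\le n$, the convergence also holds in $L^1(\gamma)$. Integrating $e_N^TPe_N$ and using (12), we find that
$$\sum_{\nu\text{ good}}p_\nu(u_\nu\cdot e_N)^2\to1.$$
Since $\|u_\nu u_\nu^T-e_Ne_N^T\|^2=2-2(u_\nu\cdot e_N)^2$, Lemma 9 shows that the good classes contribute $o(1)$ to $\sum p_\nu\|\Sigma_\nu-(I-e_Ne_N^T)\|$. The other classes contribute at most
$$E\big[(|X|^2+\sqrt d)\,1_{\{Y_N\text{ is not good}\}}\big]=o(1).$$
This proves the first limit.

Finally, $\hat X=E[X\mid Y_N]$ has covariance $\hat\Sigma=I-\sum p_\nu\Sigma_\nu=e_Ne_N^T+o(1)$. Therefore
$$E|\hat X-(e_N\cdot X)e_N|^2=\operatorname{tr}\hat\Sigma-2e_N^T\hat\Sigma e_N+1\to0.\qquad\square$$

## 6 Discussion and Conclusions

For Gaussian stimuli, the cost function of [5] has two properties that matter when its output is interpreted.

- Its benchmark is lower than $\log N$. The bound $J_*(1/N)$ holds for every neural system and every dimension, and it is within $O(1/N)$ of the true ceiling.
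- Near that ceiling it favors a single linear feature. A one-dimensional answer can therefore be produced by the cost function, even when the response carries the whole stimulus.

These statements concern exact class covariances, not estimates from finite samples. A noisy neuron may stay far below the ceiling, and then Theorem 4 does not describe its optimal quantizer.

We have not determined $D^*(N,d)$ exactly for any fixed $N\ge2$, and the constants in the $1/N$ term are not explicit. We conjecture that $D^*(N,d)=D^*(N,1)$ for all $N$ and $d$. It also remains open whether part 2 of Theorem 4 holds when the dimension grows with $N$.
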